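\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\uu}{\mathbf u}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}

\title{Non-Gaussian universality of linear statistics\\ for lattice log-gases at $\beta=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
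We study neutral log-gases of integer charges on the one-dimensional lattice at $\beta=2$, together with their dual height chains, whose couplings are nonnegative and equal to $x^{-2}$ up to a short-range term. The class contains the discrete Gaussian chain and the sine-Gordon chain of any strength, at the predicted point of the roughening (Schmid) transition. For every infinite-volume limit of the periodic measures, we prove that the rescaled linear statistics converge for all $f\in H^{1/2}$. The limiting field is not Gaussian. It is given by an explicit M\"obius invariant determinant, and depends on the microscopic model only through one number $T\in(0,1)$. The proof uses neither a small parameter nor exact solvability of the model.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Fluctuations of linear statistics}

This paper is about the linear statistics $\la q,f\ra=\sum_x q_xf_x$ of a log-gas of integer charges on $\Z_N=\Z/N\Z$,
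\begin{equation}\label{d:gas}
\nu_N(q)\propto \prod_{x}a(q_x)\,\exp\Big(-\frac12\la q,Gq\ra\Big),\qquad q\in\Z^{\Z_N},\quad \sum_xq_x=0 .
\end{equation}
The interaction $G$ is the Fourier multiplier with symbol
\begin{equation}\label{d:G}
\hat G(p)=\frac{2\pi^2}{\sum_{x\ne0}J(x)(1-\cos px)},\qquad 0<|p|\le\pi .
\end{equation}
We make two assumptions.
\begin{enumerate}
\item[(A1)] The function $J:\Z\setminus\{0\}\to[0,\infty)$ is even, and $\sum_x x^2|J(x)-x^{-2}|<\infty$.
\item[(A2)] The activities $a(k)=\int_{[0,1)}e^{2\pi\ii kt}\rho(dt)$ are the Fourier coefficients of a locally finite, $1$-periodic, positive measure $\rho$. They are strictly positive, and $\log a$ has bounded second differences.
\end{enumerate}
By (A1) we have $\hat G(p)=2\pi/|p|+O(1)$. Distant charges therefore interact through $|x-y|^{\beta q_xq_y}$ with $\beta=2$. The gas is dual to the height chain
\begin{equation}\label{d:chain}
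\PP_N(dh)\propto e^{-\mathcal H(h)}\,\mathbf 1_{h_0\in[0,1)}\prod_{x\in\Z_N}\rho(dh_x),\qquad
\mathcal H(h)=\frac12\sum_{x\in\Z_N}\sum_{y\in\Z\setminus\{0\}}J(y)(h_{x+y}-h_x)^2 ,
\end{equation}
and we write $(\nabla h)_x=h_{x+1}-h_x$. There are two basic examples. Counting measure on $\Z$ gives $a\equiv1$ and the \emph{discrete Gaussian chain}. The measure $e^{\lambda\cos2\pi t}dt$, for any $\lambda>0$, gives the two-component plasma and the \emph{sine-Gordon chain}; here $a(k)=I_k(\lambda)\asymp(\lambda/2)^{|k|}/|k|!$, so (A2) holds.

For one-cut $\beta$-ensembles, smooth linear statistics are asymptotically Gaussian \cite{Jo98,BeLeSe18}. At $\beta=2$ and on mesoscopic scales, the limiting variance is
\begin{equation}\label{d:v}
v(f)=\frac1{4\pi^2}\iint_{\R^2}\frac{(f(s)-f(t))^2}{(s-t)^2}\,ds\,dt .
\end{equation}
Johansson conjectured that a finite limiting variance is all that the central limit theorem (CLT) requires. Following \cite{LaSo22}, Zhang \cite{Zh26} took up this question for the Gaussian $\beta$-ensemble, and asked whether the covariance of the resolvent keeps its inverse-square decay below the microscopic scale.\footnote{The revised version of \cite{Zh26} proves the CLT for bulk test functions in $H^{1/2+\epsilon}$ when $\beta\le2$, and reports counterexamples for $\beta>4$.} The obstruction to such decay is the discreteness of charge. It produces an oscillating term $\cos(2\pi x)x^{-4/\beta}$ in the pair correlation, which overtakes the smooth term $x^{-2}$ at $\beta=2$ \cite{As26}. In a $\beta$-ensemble with a smooth potential, smooth test functions do not see this oscillation. A neutral gas has no background density to make the corresponding term oscillate, and at $\beta=2$ it may alter the limit law itself.

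Physicists have long predicted that it does. The sine-Gordon chain is the time-discretized Caldeira--Leggett model of a resistively shunted Josephson junction, and $\beta=2$ is the transition point proposed by Schmid and Bulgadaev \cite{Sc83,Bu84}. In the continuum field theory this point carries a line of conformally invariant fixed points described by free fermions \cite{GuHaMu85,CKLM94,PoTh94}. Whether microscopic models of arbitrary strength flow to this line is still debated; compare \cite{Ca26} with \cite{PaBoMo26}.

On the rigorous side, the discrete Gaussian chain with inverse-square couplings is localized at low temperature \cite{FrZe91}. At high temperature, and for a particular choice of couplings, it has a Gaussian scaling limit \cite{Ga23}; see \cite{CoDaLe24} for other exponents and further references. At $\beta=2$, Kjaer and Hilhorst \cite{KjHi82} computed the variance for the self-dual couplings $J(x)=(x^2-\frac14)^{-1}$. Certain hard-core gases whose weights are exactly Cauchy determinants can also be solved \cite{Gau85,Fo89}. We know of no published scaling limit for the discrete Gaussian or sine-Gordon chain at $\beta=2$.

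We now describe the limit. Call $\uu=(u_1,u_1',\dots,u_k,u_k')$ \emph{admissible} if its entries are distinct points of $\CC\setminus\R$ and, for each $i$, the points $u_i$ and $u_i'$ lie in the same half-plane. For $T\in[0,1]$ set
\begin{equation}\label{d:D}
f^{\uu}(t)=\sum_{i=1}^k\log\frac{u_i-t}{u_i'-t},\qquad
\mathcal D_T(\uu)=\det\Big[\frac{\theta_{ij}}{u_i-u_j'}\Big]_{i,j=1}^k\Big/\det\Big[\frac{1}{u_i-u_j'}\Big]_{i,j=1}^k .
\end{equation}
The logarithms vanish at infinity. We put $\theta_{ij}=1$ if $u_i$ and $u_j$ lie in the same half-plane, and $\theta_{ij}=\sqrt{1-T}$ otherwise. We write $\Xi_T$ for a real process indexed linearly by $H^{1/2}(\R)$, extended to complex $f$ by linearity, such that $\E e^{\Xi_T(f)}\le e^{Cv(f)}$ for real $f$ and
\begin{equation}\label{d:Xi}
\E\exp\Xi_T(f^{\uu})=\mathcal D_T(\uu)\qquad\text{for all admissible }\uu .
\end{equation}
These conditions determine the law of $\Xi_T$, which is centered with variance $Tv(f)$ (see \S\ref{s:main}). The function $\mathcal D_T$ is invariant under real M\"obius maps. For $\uu=(u,u',\bar u,\bar u')$ it gives
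\begin{equation}\label{e:nongauss}
\E\exp\Xi_T(f^{\uu})=1+T\,\frac{|u-u'|^2}{4\im u\,\im u'}=1-T+Te^{v(f^{\uu})/2}.
\end{equation}
A Gaussian field would give $e^{Tv(f^\uu)/2}$, so $\Xi_T$ is not Gaussian when $0<T<1$.

For $f\in H^{1/2}(\R)$, $L\ge1$ and $x\in\Z$, put $f_L(x)=\int_{x-1/2}^{x+1/2}f(t/L)\,dt$. By an \emph{infinite-volume limit} we mean a limit of the finite-dimensional distributions of $q$ and of $\nabla h$ along a common sequence $N\to\infty$. Such limits exist by Lemma \ref{l:dual}.

\begin{theorem}\label{t:main}
Assume (A1) and (A2). For every infinite-volume limit of \eqref{d:gas} and \eqref{d:chain}, there is a deterministic $T\in(0,1)$ such that, for all real $f\in H^{1/2}(\R)$,
\begin{equation}\label{e:main}
\la q,f_L\ra\longrightarrow\Xi_T(f),\qquad \la\nabla h,f_L\ra\longrightarrow\Xi_{1-T}(f)\qquad\text{as }L\to\infty .
\end{equation}
Each convergence holds in distribution and with all exponential moments. For the discrete Gaussian chain with $J(x)=(x^2-\frac14)^{-1}$, we have $T=\frac12$.
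\end{theorem}

Thus the CLT fails throughout this class, and a single family of laws replaces it. The new limit theorem holds under Johansson's condition: it applies to every $f\in L^2$ with $v(f)<\infty$.

\begin{remark}
We do not compute $T$ outside the self-dual case. We also do not prove that the infinite-volume limit is unique, so in general $T$ may depend on that limit as well as on $J$ and $\rho$. Continuous time and $\beta\neq2$ are not treated here.
\end{remark}

The proof has three steps. First, we write \eqref{d:gas} as a mixture of determinantal ensembles in a random environment. Second, we express the conditional correlators through a few \emph{bounded} holomorphic functions. These are stationary, so the ergodic theorem makes them constant far from the real axis, and we need no mixing estimate for the environment. This yields $\Xi_T$ with a random $T$. Third, a reflection argument shows that $T$ is deterministic. The first step needs $\beta\le2$, and the bound behind the second needs $\beta\ge2$.

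\subsection{Organization and notation of the paper}

Constants $c,C>0$ depend only on $G$, $a$ and the test functions under discussion. The pairing $\la\cdot,\cdot\ra$ is bilinear, and $v(f,g)$ is the bilinear form associated with \eqref{d:v}. We write $\hat f(p)=\sum_xf_xe^{\ii px}$. On $\Z_N$, which we identify with $\Z\cap(-N/2,N/2]$, we have $\la f,Gf\ra=N^{-1}\sum_{p\ne0}\hat G(p)|\hat f(p)|^2$ for real $f$, where $p\in\frac{2\pi}N\Z\cap(-\pi,\pi]$. All multipliers, including $G^{-1}$, vanish at $p=0$. The shift by $x$ is $\tau_x$, and $\oint_r$ is the average over the circle $|z|=r$.

In \S\ref{s:dual} we collect the consequences of duality. The mixture is built in \S\ref{s:mix} and its correlators are computed in \S\ref{s:corr}. We take the conditional scaling limit in \S\ref{s:cond}. Theorem \ref{t:main} is proved in \S\ref{s:main}, using a mixing property which is established in \S\ref{s:deloc}. Two elementary lemmas are left to the appendices.

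\subsection{AI use statement, acknowledgements}

This paper was produced by an AI model, with \cite{Zh26} as its starting point. Several ingredients come from earlier work. G\"otze and Venker \cite{GoVe14} used a Gaussian field to turn a perturbed $\beta=2$ ensemble into a mixture of determinantal ones. The determinant for ratios of characteristic polynomials goes back to \cite{StFy03,BoOlSt06}, and the principle that recurrence coefficients govern fluctuations to \cite{BrDu17}. Lemma \ref{l:dual} follows \cite{Gi70,FrPa78}. The reflection in \S\ref{s:deloc} is Sheffield's cluster swapping \cite{Sh05}, and Lemma \ref{l:split} adapts Hutchinson's theorem \cite{Hu23}.

\section{Determinantal representation}

In this section and in \S\ref{s:cond} we assume (A2), but we replace (A1) by the weaker condition
\begin{equation}\label{e:adm}
\hat G\text{ is even, positive and continuous on }[-\pi,\pi]\setminus\{0\},\qquad \hat G(p)=\frac{2\pi}{|p|}+O(1).
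\end{equation}
The chain is then defined by $\mathcal H(h)=2\pi^2\la h,G^{-1}h\ra$, which agrees with \eqref{d:chain} under \eqref{d:G}.

\subsection{Duality and Gaussian bounds}\label{s:dual}

Define two further multipliers by
\begin{equation}\label{d:U}
\hat G_*(p)=\frac{4\pi^2}{|e^{\ii p}-1|^2\hat G(p)},\qquad \hat U(p)=\frac{\ii}{2\pi}\hat G(p)(e^{\ii p}-1)=-\sgn p+O(|p|).
\end{equation}
The symbol $\hat G_*$ again satisfies \eqref{e:adm}, and $\mathcal H(h)=\frac12\la\nabla h,G_*\nabla h\ra$. Let $\E^{\Z}$ refer to the chain with the same $\mathcal H$ and with counting measure on $\Z$ in place of $\rho$. Under $\E^{\Z}$, the gradient $\nabla h$ is itself a gas \eqref{d:gas}, with interaction $G_*$ and $a\equiv1$.

\begin{lemma}\label{l:dual}
For complex $f$,
\begin{equation}\label{e:dual}
\E e^{\la\nabla h,f\ra}=e^{\frac12\la f,G_*^{-1}f\ra}\,\E e^{\la q,Uf\ra}.
\end{equation}
For real $f$,
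\begin{gather}
\E e^{\la q,f\ra}\le e^{\frac12\la f,G^{-1}f\ra},\qquad \E e^{\la\nabla h,f\ra}\le e^{\frac12\la f,G_*^{-1}f\ra},\label{e:dom}\\
0\le\E e^{\ii\la\nabla h,f\ra}\le\E^{\Z}e^{\ii\la\nabla h,f\ra}.\label{e:gin}
\end{gather}
\end{lemma}

\begin{proof}
Let $\sum_xg_x=0$, and expand $\prod\rho(dh_x)$ in a Fourier series. This is legitimate because the periodization of the Gaussian weight is smooth. The constant mode enforces neutrality, and Gaussian integration gives
\[
\int_{h_0\in[0,1)}e^{-\mathcal H(h)+2\pi\la h,g\ra}\prod_x\rho(dh_x)=\mathrm{const}\sum_{q:\,\sum q_x=0}\ \prod_xa(q_x)\,e^{\frac12\la g+\ii q,G(g+\ii q)\ra}.
\]
The choice $2\pi g_x=f_{x-1}-f_x$ yields \eqref{e:dual}. If $f$ is real then $Uf$ is imaginary, which gives the second bound in \eqref{e:dom}. If $f$ is imaginary then $Uf$ is an arbitrary real vector of sum zero, and $\la f,G_*^{-1}f\ra=-\la Uf,G^{-1}Uf\ra$. This gives the first bound.

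By \eqref{e:dual} and the symmetry $q\to-q$, inequality \eqref{e:gin} follows once we show that $\E\cosh\la q,g\ra\le\E\cosh\la q',g\ra$ for real $g$, where $q'$ is an independent gas with $a\equiv1$. Put $m=q'+q$ and $m'=q'-q$. The difference of the two sides is a positive multiple of
\[
\sum_{m,m'}\psi(m)\psi(m')\prod_x a\Big(\frac{m_x-m'_x}2\Big)\mathbf 1_{m_x-m_x'\in2\Z},\qquad
\psi(m)=\mathbf 1_{\sum m_x=0}\,e^{-\frac14\la m,Gm\ra}\sinh\frac{\la m,g\ra}2 .
\]
This is nonnegative because $a$ is a positive definite sequence.
\end{proof}

The right sides of \eqref{e:dom} are at most $e^{C\|f\|_2^2}$. Hence infinite-volume limits exist, and in any such limit $\la q,f\ra$ and $\la\nabla h,f\ra$ are defined for all $f\in\ell^2(\Z)$. Moreover, if $f^N\to f$ in $\ell^2(\Z)$, then the Laplace transforms at $f^N$ converge to the limiting one at $f$. For finitely supported $f$, the vector $Uf$ computed on $\Z_N$ converges pointwise and its norm converges, both by Riemann sums, so it converges in $\ell^2$. It follows that Lemma \ref{l:dual} holds in infinite volume for all $f\in\ell^2(\Z)$. For \eqref{e:gin} we pass to a subsequence along which $\E^\Z$ also converges.

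Finally, $\int_{-\pi}^\pi|p||\hat f(p)|^2dp\asymp\sum_{x\ne y}(f_x-f_y)^2/(x-y)^2$. By Jensen's inequality, for real $f\in H^{1/2}(\R)$ and all $L\ge1$,
\begin{equation}\label{e:domL}
\E e^{\la q,f_L\ra}\le e^{Cv(f)},\qquad \E e^{\la\nabla h,f_L\ra}\le e^{Cv(f)}.
\end{equation}

\subsection{Decomposition into Cauchy ensembles}\label{s:mix}

We replace each $x\in\Z_N$ by a cell of $2M$ sites, each carrying at most one unit charge. The sites are the triples $s=(x,j,\sigma)$ with $1\le j\le M$ and $\sigma=\pm1$, and we write $j_s,\sigma_s$ for the components of $s$. Given signs $\epsilon_x=\pm1$, we place them at
\[
\zeta_s=e^{2\pi\ii t_s/N},\qquad t_s=x+\frac{\epsilon_x\sigma}{10j^2}.
\]
For a real vector $\xi=(\xi_s)$ define
\[
q_x(\xi)=\sum_{j,\sigma}\sigma\xi_{x,j,\sigma},\qquad \|\xi\|_*^2=\sum_sj_s^4\xi_s^2,\qquad
\mathcal C(\xi)=\log N\sum_s\xi_s^2-\sum_{s\ne s'}\sigma_s\sigma_{s'}\xi_s\xi_{s'}\log|\zeta_s-\zeta_{s'}| .
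\]
Given also real fields $H=(H_s)$, let $Z_m$ be the sum of $e^{\la H,\xi\ra-\mathcal C(\xi)}$ over all $\{0,1\}$-valued $\xi$ of total charge $\sum_s\sigma_s\xi_s=m$. The \emph{Cauchy ensemble} in the environment $(\epsilon,H)$ is the probability measure $Z_0^{-1}e^{\la H,\xi\ra-\mathcal C(\xi)}$ on configurations of total charge zero.

\begin{proposition}\label{p:mix}
For every $N\ge2$ there are $M\ge N$ and random $(\xi,\epsilon,H)$, with a law invariant under shifts of $\Z_N$, such that the following hold.
\begin{enumerate}
\item[(i)] The law of $q(\xi)$ is at most $(1-1/N)^{-1}\nu_N$. The $\epsilon_x$ are i.i.d.\ uniform signs, independent of $\xi$.
\item[(ii)] Conditionally on $(\epsilon,H)$, the law of $\xi$ is the Cauchy ensemble.
\item[(iii)] For $1\le k\le M$, we have $\E\log\big(Z_0^2/(Z_{kN}Z_{-kN})\big)\le Ck^5N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sample $q$ from $\nu_N$, and split each charge $q_x$ independently into unit charges as in Lemma \ref{l:split}. That lemma and \eqref{e:dom} give $\E\|\xi\|_*^2\le CN$. Choose $M\ge N$ so large that, with probability at least $1-1/N$, no site with $j>M$ is occupied, and condition on this event. We still have $\E\|\xi\|_*^2\le CN$. On neutral configurations, the law of $\xi$ is now proportional to
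\[
\mathcal P(\xi)=\prod_sy_{j_s}^{\xi_s}\,\exp\Big(c_0\sum_xq_x^2-\frac12\la q,Gq\ra\Big),\qquad q=q(\xi).
\]
Since $a\le a(0)$ and $\hat G\ge c$, we have $\sum_\xi\mathcal P(\xi)\le e^{CN}$. Sampling $\epsilon$ independently gives (i).

By Lemma \ref{l:energy}, for $C_0$ large the symmetric matrix $\Gamma=\Gamma(\epsilon)$ defined by
\[
\tfrac12\la\xi,\Gamma\xi\ra=\mathcal C(\xi)-\tfrac12\la q,Gq\ra+c_0\sum_xq_x^2+C_0\|\xi\|_*^2
\]
satisfies $\|\xi\|_*^2\le\la\xi,\Gamma\xi\ra\le C\|\xi\|_*^2$ for all real $\xi$. Put $H^0_s=\log y_{j_s}-C_0j_s^4$. On $\{0,1\}$-valued configurations we have $\xi_s^2=\xi_s$, so
\[
\log\mathcal P(\xi)=\la H^0,\xi\ra-\mathcal C(\xi)+\tfrac12\la\xi,\Gamma\xi\ra .
\]
Given $(\xi,\epsilon)$, let $X$ be Gaussian with mean $\Gamma\xi$ and covariance $\Gamma$, and set $H=H^0+X$. The density of $X$ with respect to $\mathcal N(0,\Gamma)$ is $e^{\la X,\xi\ra-\frac12\la\xi,\Gamma\xi\ra}$, so Bayes' formula gives (ii).

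Given $\epsilon$ alone, the density of $X$ with respect to $\mathcal N(0,\Gamma)$ is $Z_0/\sum_\xi\mathcal P(\xi)$. By convexity, its relative entropy is at most $\frac12\E[\la\xi,\Gamma\xi\ra\mid\epsilon]\le CN$. Thus $\E\log Z_0\le CN$. To bound $Z_{\pm kN}$ from below, keep only the configuration $\xi'$ which occupies the sites with $j\le k$ and $\sigma=\pm1$. It has $\|\xi'\|_*^2\le k^5N$ and constant $q(\xi')$, so $\mathcal C(\xi')\le Ck^5N$ by Lemma \ref{l:energy}. By the Cauchy--Schwarz inequality for $\Gamma$,
\[
\E\log Z_{\pm kN}\ge\la H^0,\xi'\ra+\E\la\Gamma\xi,\xi'\ra-\E\,\mathcal C(\xi')\ge-Ck^5N .\qedhere
\]
\end{proof}

The random signs make the displacement of the charges harmless. For an $N$-periodic $C^2$ function $f$, put $\tilde q(f)=\sum_s\sigma_s\xi_sf(t_s)$. Taylor's formula gives
\begin{equation}\label{e:displace}
\Big|\tilde q(f)-\la q,f\ra-\sum_x\epsilon_xd_xf'(x)\Big|\le\sum_x\sup_{|t-x|\le1}|f''(t)|,\qquad d_x=\sum_{j,\sigma}\frac{\xi_{x,j,\sigma}}{10j^2}\in[0,1].
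\end{equation}
Given $\xi$, the sum $\sum_x\epsilon_xd_xf'(x)$ is sub-Gaussian with variance parameter $\sum_x|f'(x)|^2$.

\subsection{Representation for the correlators}\label{s:corr}

Fix the environment, and put $n=NM$. Call a site a \emph{particle} if it is positive and occupied, or negative and empty. Total charge $m$ then means $n+m$ particles. Substituting in $\mathcal C$ shows that, up to a factor which is the same for all $m$, the weight $e^{\la H,\xi\ra-\mathcal C(\xi)}$ equals
\[
\prod_{\{s,s'\}}|\zeta_s-\zeta_{s'}|^2\prod_s\mu_s,\qquad\text{where}\quad \mu_s=\Big(\frac{e^{H_s}}N\Big)^{\sigma_s}\prod_{s'\ne s:\ \sigma_{s'}=-1}|\zeta_s-\zeta_{s'}|^{-2},
\]
and the first two products run over pairs of particles and over particles. So the Cauchy ensemble is the $n$-point orthogonal polynomial ensemble of $\mu=\sum_s\mu_s\delta_{\zeta_s}$. Also, $Z_m$ is proportional to the Toeplitz determinant $D_{n+m}$ of $\mu$ of size $n+m$. We denote the expectation in this ensemble by $\E_\mu$.

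We use the following standard facts \cite[\S1.5, \S2.2]{Si05}. Let $\Phi_m$ and $\varphi_m$ be the monic and orthonormal polynomials of $\mu$, and let $\Phi_m^*(z)=z^m\overline{\Phi_m(1/\bar z)}$. They satisfy Szeg\H{o}'s recursion $\Phi_{m+1}=z\Phi_m-\bar\alpha_m\Phi_m^*$, where
\begin{equation}\label{e:em}
e_m:=-\log(1-|\alpha_{m-1}|^2)=\log\frac{D_m^2}{D_{m+1}D_{m-1}}\in[0,\infty),\qquad 1\le m<2n .
\end{equation}
Since $\mu$ has $2n$ atoms, $|\alpha_{2n-1}|=1$ and $\Phi_{2n}=0$ in $L^2(\mu)$. For $m<2n$, the polynomial $\Phi_m^*$ has no zeros in the closed unit disc. Finally, for $m<2n$,
\begin{equation}\label{e:CD}
(1-z\bar\zeta)\sum_{l<m}\varphi_l(z)\overline{\varphi_l(\zeta)}=\varphi_m^*(z)\overline{\varphi_m^*(\zeta)}-\varphi_m(z)\overline{\varphi_m(\zeta)}.
\end{equation}

Put $b_m=\Phi_m/\Phi_m^*$, and define $g_m$ by downward recursion from $g_{2n-1}=\alpha_{2n-1}$:
\begin{equation}\label{e:schur}
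b_{m}=\frac{zb_{m-1}-\bar\alpha_{m-1}}{1-\alpha_{m-1}zb_{m-1}},\qquad g_m=\frac{\alpha_m+zg_{m+1}}{1+\bar\alpha_mzg_{m+1}} .
\end{equation}
These functions are holomorphic and bounded by one in the disc. For $|z|<1$ set
\[
B(z)=b_n(z),\qquad F(z)=zg_n(z),\qquad A(z)=\Phi_n^*(z)\prod_{s:\ \sigma_s=-1}(z-\zeta_s)^{-1}.
\]
For $|z'|<1$ set
\begin{equation}\label{d:Theta}
\Theta(z,z')=\frac{1-B(z)F(z')}{1-B(z')F(z')}\ \text{ if }|z|<1,\qquad
\Theta(z,z')=\frac{\overline{B(1/\bar z)}-F(z')}{1-B(z')F(z')}\ \text{ if }|z|>1 .
\end{equation}
Extend $A$ and $\Theta$ by $A(1/\bar z)=\overline{A(z)}$ and $\Theta(1/\bar z,1/\bar z')=\overline{\Theta(z,z')}$. Our basic observable is
\[
R(z)=\prod_s(z-\zeta_s)^{\sigma_s\xi_s}.
\]

\begin{proposition}[Representation for the correlators]\label{p:ratio}
Let $z_1,z_1',\dots,z_k,z_k'$ be distinct nonzero points off the unit circle, with $z_i$ and $z_i'$ on the same side of it. Then
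\begin{equation}\label{e:ratio}
\E_\mu\prod_{i=1}^k\frac{R(z_i)}{R(z_i')}=\prod_{i=1}^k\frac{A(z_i)}{A(z_i')}\cdot\det\Big[\frac{\Theta(z_i,z_j')}{z_i-z_j'}\Big]\Big/\det\Big[\frac1{z_i-z_j'}\Big].
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi(z)$ be the product of $z-\zeta_s$ over the particles, so that $R(z)=\chi(z)/\prod_{\sigma_s=-1}(z-\zeta_s)$. Let $P$ be the orthogonal projection in $L^2(\mu)$ onto the space $\mathcal V$ of polynomials of degree less than $n$, and let $K$ be its kernel. With $w(\zeta)=\prod_i(z_i-\zeta)/(z_i'-\zeta)$, Andr\'eief's identity gives $\E_\mu\prod_i\chi(z_i)/\chi(z_i')=\det(Pw|_{\mathcal V})$.

Consider the map $\psi\mapsto(P\psi,\psi(z_1),\dots,\psi(z_k))$ on the space of rational functions spanned by $\mathcal V$ and the functions $r_j(\zeta)=1/(\zeta-z_j')$. This space has the two bases
\[
(w\zeta^l)_{0\le l<n},\ (r_j)_{j\le k}\qquad\text{and}\qquad(\zeta^l)_{0\le l<n},\ (r_j-Pr_j)_{j\le k}.
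\]
The change of basis has determinant one, because $w(\infty)=1$. In each basis the map is block triangular. Comparing the determinants,
\[
\det(Pw|_{\mathcal V})\det\Big[\frac1{z_i-z_j'}\Big]=\det\Big[\frac{\mathcal E(z_i,z_j')}{z_i-z_j'}\Big],\qquad
\mathcal E(z,z')=\int\frac{z-\zeta}{z'-\zeta}K(z,\zeta)\,\mu(d\zeta).
\]
The case $k=1$ shows that $\mathcal E(z,z')=\E_\mu[\chi(z)/\chi(z')]$, wherever $z,z'$ lie off the circle.

By \eqref{e:CD}, $\mathcal E(z,z')=\varphi_n^*(z)c_n^*(z')-\varphi_n(z)c_n(z')$, where
\[
c_m(z)=\int\frac{\overline{\varphi_m(\zeta)}}{1-z\bar\zeta}\,\mu(d\zeta),\qquad c^*_m(z)=\int\frac{\overline{\varphi^*_m(\zeta)}}{1-z\bar\zeta}\,\mu(d\zeta).
\]
For $1\le m\le2n-2$, Szeg\H{o}'s recursion and $\int\varphi_m\,d\mu=0$ give
\[
(1-|\alpha_m|^2)^{1/2}\,(c_{m+1},\ c^*_{m+1})=(c_m/z-\alpha_mc_m^*,\ c_m^*-\bar\alpha_mc_m/z).
\]
For $m=2n-1$ the right side vanishes. Downward induction gives $c_m=zg_mc_m^*$ in the disc. Since $\mathcal E(z',z')=1$, we obtain
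\[
\mathcal E(z,z')=\frac{\Phi_n^*(z)-\Phi_n(z)F(z')}{\Phi_n^*(z')-\Phi_n(z')F(z')},\qquad|z'|<1 .
\]
The particles lie on the unit circle, so $\mathcal E(z,z')=(z/z')^n\,\overline{\mathcal E(1/\bar z,1/\bar z')}$. Hence in all cases $\mathcal E(z,z')=\Theta(z,z')\phi(z)/\phi(z')$, with $\phi=\Phi_n^*$ inside the disc and $\phi=\Phi_n$ outside. On each side of the circle, $\phi(z)/\prod_{\sigma_s=-1}(z-\zeta_s)$ is a constant multiple of $A(z)$. This proves \eqref{e:ratio}.
\end{proof}

We now average over the environment. The next estimate holds at microscopic distance from the circle and has no logarithmic loss. For $A$, this relies on the constant $2\pi$ in \eqref{e:adm}.

\begin{lemma}[Estimate on the microscopic scale]\label{l:apriori}
With $r=e^{-2\pi/N}$,
\[
\E\oint_r\Big[-\log(1-|B|^2)-\log(1-|F|^2)+\big|\log|A|\big|\Big]\le C .
\]
\end{lemma}

\begin{proof}
By \eqref{e:schur},
\[
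1-|b_m|^2=\frac{e^{-e_m}(1-|zb_{m-1}|^2)}{|1-\alpha_{m-1}zb_{m-1}|^2}.
\]
The logarithm of the denominator is harmonic and vanishes at $0$. Also $-\log(1-r^2t)\le-r^2\log(1-t)$ for $t\in[0,1]$. Hence $\oint_r-\log(1-|b_m|^2)\le e_m+r^2\oint_r-\log(1-|b_{m-1}|^2)$, and for $m=1$ the left side equals $e_1-\log(1-r^2)$. The same argument applies to $g_m$. Iterating both recursions,
\[
\oint_r\big[-\log(1-|B|^2)-\log(1-|F|^2)\big]\le\sum_{m=1}^{2n-1}r^{2|m-n|}e_m-2r^{2n-2}\log(1-r^2).
\]
The last term is bounded because $n\ge N^2$. For integers $0\le d<n$ we have
\[
r^{2d}\le\frac CN\sum_{k=1}^Me^{-k}(kN-d)_+ .
\]
Indeed, if $d\le n-N$ use the term $k=\lceil d/N\rceil+1$, and otherwise use $k=M\ge N$. By \eqref{e:em},
\[
\sum_m(kN-|m-n|)_+\,e_m=\log\frac{Z_0^2}{Z_{kN}Z_{-kN}}.
\]
So Proposition \ref{p:mix}(iii) bounds the terms involving $B$ and $F$.

We turn to $A$. Expanding the Vandermonde determinant in orthonormal polynomials gives $\E_\mu|\chi(z)|^2=\|\Phi_n\|_{L^2(\mu)}^2\sum_{m\le n}|\varphi_m(z)|^2$. By \eqref{e:CD}, this is the identity
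\begin{equation}\label{e:key}
|A(z)|^2\big(1-|zB(z)|^2\big)=(1-|z|^2)\,\E_\mu|R(z)|^2 .
\end{equation}
Fix $|z|=r$ and put $f(t)=2\log|z-e^{2\pi\ii t/N}|$, so that $|R(z)|^2=e^{\tilde q(f)}$. The Fourier coefficients of $f$ have modulus $r^{|k|}/|k|$ for $k\ne0$. Summing them over residue classes gives $|\hat f(2\pi k/N)|\le N/k+C$ for $1\le k\le N/2$. Since $1/\hat G(2\pi k/N)\le k/N+Ck^2/N^2$,
\[
\frac12\la f,G^{-1}f\ra\le\sum_{1\le k\le N/2}\Big(\frac1k+\frac CN\Big)\le\log N+C .
\]
For $l=1,2$ we have $|f^{(l)}(t)|\le C(1+d(t))^{-l}$, where $d(t)$ is the distance modulo $N$ from $t$ to $N\arg z/2\pi$. Hence \eqref{e:dom} and \eqref{e:displace} give $\E|R(z)|^2\le CN$, and the right side of \eqref{e:key} has bounded expectation. Taking logarithms in \eqref{e:key} and using the bound for $B$, we get $\E\oint_r(\log|A|)_+\le C$. The function $\log|A|$ is harmonic in the disc and vanishes at $0$, so its negative part has the same average as its positive part.
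\end{proof}

\section{Limit theorem for linear statistics}

\subsection{The conditional scaling limit}\label{s:cond}

\begin{proposition}\label{p:cond}
Assume (A2) and \eqref{e:adm}, and let $\nu$ be an infinite-volume limit of \eqref{d:gas}. There are a random probability measure $\Pi$ on $\Z^\Z$ with mean $\nu$, and a random variable $T\in(0,1]$, with the following properties.
\begin{enumerate}
\item[(i)] The law of $(\Pi,T)$ is unchanged if $\Pi$ is shifted and $T$ is kept fixed.
\item[(ii)] For admissible $\uu$, we have $\Pi(e^{\la q,f^\uu_L\ra})\to\mathcal D_T(\uu)$ in $L^2$ as $L\to\infty$.
\item[(iii)] Almost surely, $\Cov_\Pi(q_x,q_y)\le0$ for $x\ne y$. Moreover, for finite $I\subset\Z$ and real $t$,
\[
\big|\Pi\big(e^{\ii t\sum_{x\in I}q_x}\big)\big|\le\exp\Big((1-\cos t)\sum_{x\in I,\,y\notin I}\Cov_\Pi(q_x,q_y)\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The limit $N\to\infty$.} Let $Q_\pm$ be the zero-free holomorphic functions on $|z|<r=e^{-2\pi/N}$ such that $Q_\pm(0)>0$ and $-\log|Q_\pm|$ is the harmonic extension of $(\log|A|)_\pm$ from $|z|=r$. They are bounded by one, and $A$ is a constant multiple of $Q_-/Q_+$. Substitute $z=e^{2\pi\ii u/N}$, and regard $B,F,Q_\pm$ as functions on $\{\im u>1\}$.

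A shift of the environment rotates $\mu$ by $\omega=e^{2\pi\ii/N}$. This translates the four functions by one, and multiplies $B$ and $F$ by $\omega^{n}$ and $\omega^{-n}$. Both factors equal one, since $N$ divides $n$. Let $\Pi_N$ be the conditional law of $q(\xi)$ given the environment. Then $(\Pi_N,B,F,Q_+,Q_-)$ is stationary under integer translations. It is tight, by \eqref{e:dom} and Montel's theorem. We pass to a subsequence along which it converges in law, and we denote the limit by $(\Pi,B,F,Q_+,Q_-)$. By Proposition \ref{p:mix}(i), the mean of $\Pi$ is $\nu$.

By \eqref{e:dom} and Jensen's inequality, conditional moments can be approximated in $L^2$, uniformly in $N$, by conditional expectations of bounded local functions. The same is true of $\Pi_N(e^{\la q,f^N\ra})$ when $f^N\to f$ in $\ell^2$. All these quantities therefore converge in law jointly with the five above.

Under $\Pi_N$, the charge $q_x$ is the number of particles in cell $x$ minus $M$. In a determinantal process with a Hermitian kernel, counts in disjoint sets have nonpositive covariance, and each count is a sum of independent Bernoulli variables \cite{HKPV06}. Such a sum $S$ satisfies $|\E e^{\ii tS}|\le e^{-(1-\cos t)\Var S}$. Since the total charge is fixed, the variance of $\sum_{x\in I}q_x$ is $-\sum_{x\in I,y\notin I}\Cov(q_x,q_y)$. Keeping finitely many $y$ and letting $N\to\infty$ proves (iii).

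\smallskip
\emph{The limit $\im u\to\infty$.} Put
\[
\Lambda=-\log(1-|B|^2)-\log(1-|F|^2)-\log|Q_+Q_-|\ \ge0 .
\]
At finite $N$ this function is subharmonic in $z$. Lemma \ref{l:apriori}, stationarity and Fatou's lemma therefore give, in the limit,
\begin{equation}\label{e:Lambda}
\int_0^1\E\Lambda(x+\ii y)\,dx\le C\qquad\text{for all }y>1 .
\end{equation}
By the maximum principle and Hurwitz's theorem, almost surely $|B|<1$, $|F|<1$ and $Q_\pm\ne0$ everywhere.

Let $Y$ be any of the four functions. Since $Y$ is bounded, it is the Poisson integral of its values on $\im u=2$. Thus, as $y\to\infty$,
\[
Y(x+\ii y)=\frac1\pi\sum_{k\in\Z}\frac{y}{(x-k)^2+y^2}\int_k^{k+1}Y(t+2\ii)\,dt+O(1/y).
\]
The integrals form a bounded stationary sequence. The weights have sum $1+O(1/y)$ and total variation $O(1/y)$. By the mean ergodic theorem, $Y(x+\ii y)$ converges in $L^2$, uniformly in $x$, to a shift-invariant random variable $Y_\infty$. Applying Fatou's lemma to \eqref{e:Lambda} shows that almost surely $|B_\infty|<1$, $|F_\infty|<1$ and $Q_{\pm,\infty}\ne0$. Define
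\begin{equation}\label{d:T}
\vartheta=\frac{\overline{B_\infty}-F_\infty}{1-B_\infty F_\infty},\qquad
T=1-|\vartheta|^2=\frac{(1-|B_\infty|^2)(1-|F_\infty|^2)}{|1-B_\infty F_\infty|^2}\in(0,1].
\end{equation}
This variable is shift-invariant, which gives (i).

\smallskip
\emph{Proof of (ii).} Fix $\uu$ and a large $L$. Let $\mathcal M_{N,L}$ be the quantity \eqref{e:ratio} with $z_i=e^{2\pi\ii Lu_i/N}$ and $z_i'=e^{2\pi\ii Lu_i'/N}$. As $N\to\infty$ it converges in law, jointly with the quantities above, to
\[
\mathcal M_L=\prod_i\frac{A(Lu_i)}{A(Lu_i')}\cdot\det\Big[\frac{\Theta(Lu_i,Lu_j')}{u_i-u_j'}\Big]\Big/\det\Big[\frac1{u_i-u_j'}\Big].
\]
Here $A=Q_-/Q_+$, and the reflection $z\mapsto1/\bar z$ has become $u\mapsto\bar u$. Now let $L\to\infty$. Each ratio $A(Lu_i)/A(Lu_i')$ tends to one in probability. By \eqref{d:Theta}, $\Theta$ tends to $1$ on the two diagonal blocks, and to $\vartheta$ and $\bar\vartheta$ on the two off-diagonal blocks. Conjugation by a diagonal matrix removes the phase of $\vartheta$. Hence $\mathcal M_L\to\mathcal D_T(\uu)$ in probability.

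It remains to compare $\mathcal M_L$ with $\Pi(e^{\la q,f^\uu_L\ra})$. By neutrality, $\mathcal M_{N,L}=\E_\mu e^{\tilde q(f^N)}$, where
\[
f^N(t)=\sum_i\int_{Lu_i'}^{Lu_i}\frac\pi N\cot\frac{\pi(u-t)}N\,du .
\]
For $N$ large, $|t|\le N/2+1$ and $l=0,1,2$, we have $|\partial_t^lf^N(t)|\le CL(L+|t|)^{-1-l}$. So $f^N\to f^\uu(\cdot/L)$ in $\ell^2(\Z)$, and $\|f^\uu(\cdot/L)-f_L^\uu\|_2\le CL^{-1/2}$. Moreover, the variance parameter and the error term in \eqref{e:displace} are both $O(1/L)$. Together with \eqref{e:dom} and \eqref{e:domL}, this gives
\[
\E\big|\mathcal M_L-\Pi(e^{\la q,f^\uu_L\ra})\big|^2\le C/L .
\]
By \eqref{e:domL}, the variables $\Pi(e^{\la q,f^\uu_L\ra})$ are bounded in $L^4$. This proves (ii).
\end{proof}

\subsection{Identification of the limit}\label{s:main}

We first pass from \eqref{d:D} to resolvent correlators. Put $r^u(t)=1/(u-t)$. In $\mathcal D_T$, write $u_i=u_i'+t_i$ and multiply the $i$th row of both determinants by $t_i$. The result is holomorphic near $t=0$. Expanding $\log\det$ as a series of traces and dropping the primes, we find that $\partial_{t_1}\cdots\partial_{t_k}\log\mathcal D_T$ at $t=0$ equals
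\begin{equation}\label{e:cum}
\kappa_T(u_1,\dots,u_k)=(-1)^{k-1}\sum_{\pi}\frac{\prod_i\theta_{i\pi(i)}-1}{\prod_i(u_i-u_{\pi(i)})}\quad(k\ge2),\qquad\kappa_T(u_1)=0 ,
\end{equation}
where $\pi$ runs over the $k$-cycles. So \eqref{d:Xi} implies that \eqref{e:cum} gives the joint cumulants of the variables $\Xi_T(r^{u_i})$. In particular,
\begin{equation}\label{e:cum2}
\kappa_T(u_1,u_2)=-\frac{T}{(u_1-u_2)^2}\,\mathbf 1_{\im u_1\im u_2<0}=T\,v(r^{u_1},r^{u_2}).
\end{equation}
The functions $r^u$ span a dense subspace of $H^{1/2}$, by uniqueness for the Laplace transform on each half-line of frequencies. Together with the sub-Gaussian bound, this shows that the law of $\Xi_T$ is unique, centered, and has variance $Tv(f)$.

\begin{lemma}\label{l:mom}
In the setting of Proposition \ref{p:cond}, let $f^1,\dots,f^k\in H^{1/2}$. Then $\Pi(\prod_i\la q,f^i_L\ra)$ converges in $L^2$ as $L\to\infty$. If $f^i=r^{u_i}$ with distinct $u_i$, the limit is the joint moment corresponding to the cumulants \eqref{e:cum}. In particular, for all $f,g\in H^{1/2}$,
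\[
\Pi(\la q,f_L\ra)\to0\ \text{ in }L^2,\qquad \Cov_\Pi(\la q,f_L\ra,\la q,g_L\ra)\to Tv(f,g)\ \text{ in }L^1 .
\]
\end{lemma}

\begin{proof}
The map $\uu\mapsto\Pi(e^{\la q,f^\uu_L\ra})$ is holomorphic with values in $L^2$. By \eqref{e:domL}, it is locally bounded, uniformly in $L$. Cauchy's formula on small circles around the points $u_i'$ therefore lets us differentiate Proposition \ref{p:cond}(ii). This proves the claim for resolvents at distinct points. By \eqref{e:domL} again, the multilinear maps $(f^i)\mapsto\Pi(\prod_i\la q,f^i_L\ra)$ are bounded from $(H^{1/2})^k$ to $L^2$, uniformly in $L$. The remaining claims follow by density.
\end{proof}

The last ingredient is the only one that uses $J\ge0$. We prove it in \S\ref{s:deloc}.

\begin{proposition}\label{p:mixing}
Assume (A1) and (A2). In every infinite-volume limit, the stationary sequence $\nabla h$ is mixing.
\end{proposition}

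\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{The parameter $T$ is deterministic.} The operator $U$ is invertible on $\ell^2(\Z;\CC)$ and commutes with shifts. For $f\in\ell^2$, apply \eqref{e:dual} to $U^{-1}(f+\tau_xf)$. By Proposition \ref{p:mixing} and the Riemann--Lebesgue lemma,
\[
\E e^{\la q,f+\tau_xf\ra}\longrightarrow\big(\E e^{\la q,f\ra}\big)^2\qquad\text{as }x\to\infty .
\]
Take $\uu=(2\ii,\ii,-2\ii,-\ii)$, so that $f^\uu$ is real and $\mathcal D_T(\uu)=1+T/8$. Put $O_L=e^{\la q,f_L^\uu\ra}$. For fixed $L$, the averages $X^{-1}\sum_{x=1}^XO_L\circ\tau_x$ converge to a constant in $L^2(\nu)$. By Jensen's inequality, the averages of $\Pi(O_L\circ\tau_x)$ converge in $L^2$ to the same constant. By Proposition \ref{p:cond}(i), all the variables $\Pi(O_L\circ\tau_x)$ are at the same $L^2$ distance from $1+T/8$. Therefore
\[
\tfrac18\sqrt{\Var T}\le\big\|\Pi(O_L)-1-T/8\big\|_{L^2}.
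\]
The right side tends to zero as $L\to\infty$, so $T$ is constant.

\smallskip
\emph{The charges.} Since $T$ is constant, Lemma \ref{l:mom} shows that all joint moments of the variables $\la q,f_L\ra$ converge. By \eqref{e:domL}, the convergence holds in distribution and with all exponential moments. The limit satisfies \eqref{d:Xi} by Proposition \ref{p:cond}(ii), so it is $\Xi_T$.

\smallskip
\emph{The heights.} The Fourier transform of $r^u$ decays exponentially and is supported on the half-line where $\sgn p=\sgn\im u$. By \eqref{d:U} and Poisson summation, $Ur^u_L+(\sgn\im u)\,r^u_L$ tends to zero in the norm $(\int_{-\pi}^\pi|p||\hat f(p)|^2dp)^{1/2}$. Likewise $\la r_L^u,G_*^{-1}r_L^{u'}\ra\to v(r^u,r^{u'})$. By \eqref{e:dual} and \eqref{e:dom}, the joint cumulant of the variables $\la\nabla h,r_L^{u_i}\ra$ converges to
\begin{equation}\label{e:dualcum}
(-1)^{k_+}\kappa_T(u_1,\dots,u_k)+\mathbf 1_{k=2}\,v(r^{u_1},r^{u_2}),\qquad k_+=\#\{i:\im u_i>0\}.
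\end{equation}
We claim that this equals $\kappa_{1-T}(u_1,\dots,u_k)$. For $k\le2$ this follows from \eqref{e:cum2}. For $k\ge3$, consider the multilinear function of $2\times2$ matrices
\[
\mathcal K(M_1,\dots,M_k)=(-1)^{k-1}\sum_\pi\frac{\Tr\big(M_1M_{\pi(1)}\cdots M_{\pi^{k-1}(1)}\big)}{\prod_i(u_i-u_{\pi(i)})}.
\]
It vanishes if some $M_i$ is the identity. Indeed, inserting $i$ between consecutive elements $l,m$ of a cycle on the other indices multiplies the term by $(u_l-u_i)^{-1}-(u_m-u_i)^{-1}$, and these factors sum to zero around the cycle.

Let $M_\pm$ be the projections onto two unit vectors of $\R^2$ with inner product $\sqrt{1-T}$, and take $M_i=M_\pm$ according to the sign of $\im u_i$. Then $\mathcal K=\kappa_T$, because the term $-1$ in \eqref{e:cum} contributes $-\frac12\mathcal K(I,\dots,I)=0$. Replacing $M_+$ by $I-M_+$ multiplies $\mathcal K$ by $(-1)^{k_+}$ and changes $T$ into $1-T$. This proves the claim. By \eqref{e:domL} and density, we obtain the second limit in \eqref{e:main}.

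\smallskip
\emph{The value of $T$.} We know that $T>0$. Expanding \eqref{e:gin} to second order gives $\E\la\nabla h,f_L\ra^2\ge\E^\Z\la\nabla h,f_L\ra^2$. The left side tends to $(1-T)v(f)$. Under $\E^\Z$, the gradient is a gas satisfying the hypotheses of Proposition \ref{p:cond}, with some parameter $T_*>0$. By Lemma \ref{l:mom}, the right side tends to $\E[T_*]v(f)$. Hence $T<1$.

Finally, let $J(x)=(x^2-\frac14)^{-1}$ and $a\equiv1$. Then $\sum_{x\ne0}J(x)(1-\cos px)=2\pi|\sin(p/2)|$, so $G_*=G$. Thus $q$ and $\nabla h$ have the same law, and $T=1-T$.
\end{proof}

\subsection{Delocalization and mixing}\label{s:deloc}

\begin{lemma}[Delocalization]\label{l:deloc}
Let $\nabla h$ and $\nabla h'$ be independent samples from the same infinite-volume limit. For every $K>0$,
\[
\PP\big(|(h_y-h_0)-(h_y'-h_0')|\le K\big)\longrightarrow0\qquad\text{as }y\to\infty .
\]
\end{lemma}

\begin{proof}
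We may assume $K\ge1$. Esseen's concentration inequality bounds the probability by $CK\int_0^{1/K}|\E e^{\ii t(h_y-h_0)}|^2dt$. By \eqref{e:gin} we may replace $\E$ by $\E^\Z$. It therefore suffices to show, for any gas as in Proposition \ref{p:cond} and $0<t\le1$, that $\E e^{\ii t(q_0+\dots+q_{y-1})}\to0$.

Choose smooth nonzero functions $f,g$ with values in $[0,1]$, supported in $(1,2)$ and $(-2,-1)$ respectively. Then $v(f,g)<0$. For $j\ge1$ the sequences $f_{4^j}$ have disjoint supports. Since all off-diagonal covariances under $\Pi$ are nonpositive, for $y>4^{k+1}$ we have
\[
\sum_{0\le x<y}\ \sum_{x'<0}\Cov_\Pi(q_x,q_{x'})\le\sum_{j=1}^k\Cov_\Pi\big(\la q,f_{4^j}\ra,\la q,g_{4^j}\ra\big).
\]
By Lemma \ref{l:mom}, the right side divided by $k$ converges in $L^1$ to $Tv(f,g)$, which is almost surely negative. So the left side tends to $-\infty$ in probability as $y\to\infty$. Proposition \ref{p:cond}(iii) completes the proof.
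\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mixing}]
We first work on $\Z_N$. Let $h,h'$ be independent samples of \eqref{d:chain}, and let $K\ge2$ be an integer. Put $h''=h'+K$ and $\psi=h''-h$. Then
\[
\mathcal H(h)+\mathcal H(h'')=\tfrac12\mathcal H(h+h'')+\tfrac12\mathcal H(\psi).
\]
Since $\rho$ is periodic, the reference measure is symmetric under the exchange of $h_x$ and $h''_x$ for each $x\ne0$. Condition on $h+h''$ and $|\psi|$. Because $J\ge0$, the signs of $\psi$ on $\{\psi\ne0\}$ then form a ferromagnetic Ising model with no external field, conditioned on $\psi_0>0$.

Let $\mathcal S$ be the cluster of $0$ in the Edwards--Sokal coupling \cite{EdSo88}. The other clusters carry independent uniform signs, which has two consequences. First, exchanging $h$ and $h''$ outside $\mathcal S$ preserves the law of $(h,h'',\mathcal S)$. Second, since $h_y'-h_y$ has a symmetric law,
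\[
\PP(y\in\mathcal S)=\E\sgn\psi_y=\PP(-K<h_y'-h_y\le K).
\]

Let $O_1$ and $O_2$ be continuous real functions, bounded by one, of the increments on $[0,\ell]$ and on $[x,x+\ell]$ respectively. Then
\[
2\Cov(O_1,O_2)=\E\big[(O_1(h)-O_1(h''))(O_2(h)-O_2(h''))\big].
\]
On the event that $\mathcal S$ contains $[0,\ell]$ and avoids $[x,x+\ell]$, the exchange reverses the sign of the integrand. That event therefore contributes nothing, and
\[
|\Cov(O_1,O_2)|\le2\sum_{y=0}^\ell\PP(|h_y'-h_y|\ge K)+2\sum_{y=x}^{x+\ell}\PP(|h_y'-h_y|\le K).
\]
Since $|h_0'-h_0|<1$, we may replace heights by their increments from $0$, at the cost of changing the thresholds to $K-1$ and $K+1$. The resulting events are closed, so the inequality passes to the infinite-volume limit. As $x\to\infty$, the second sum vanishes by Lemma \ref{l:deloc}. The first sum then vanishes as $K\to\infty$. Bounded continuous local functions are dense in $L^2$, so $\nabla h$ is mixing.
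\end{proof}

\appendix

\section{Splitting a charge}

\begin{lemma}\label{l:split}
Assume (A2). There are constants $c_0,c_1>0$ and numbers $y_j$ with $e^{-Cj}\le y_j\le16^{1-j}$ such that, for all $k\in\Z$,
\begin{equation}\label{e:split}
a(k)e^{-c_0k^2}=c_1\sum_\xi\ \prod_{j\ge1,\,\sigma=\pm1}y_j^{\xi_{j,\sigma}} .
\end{equation}
The sum is over finitely supported $\{0,1\}$-valued $\xi$ with $\sum\sigma\xi_{j,\sigma}=k$. If $\xi$ is sampled in proportion to its term, then $\E\sum j^4\xi_{j,\sigma}\le C(1+|k|)^5$.
\end{lemma}

\begin{proof}
Put $\tilde a(k)=a(k)e^{-c_0k^2}$ and $\gamma_k=\tilde a(k+1)/\tilde a(k)$. By (A2) we can choose $c_0$ so that $\gamma_k\le\gamma_{k-1}/16$ for all $k$, and we have $|\log\gamma_k|\le C(1+|k|)$. The radii $R_k=(\gamma_{k-1}\gamma_k)^{-1/2}$ satisfy $R_k\ge16R_{k-1}$. Since $a$ is even, $R_0=1$.

Let $\Psi(z)=\sum_k\tilde a(k)z^k$. On $|z|=R_k$, the terms decrease in modulus by a factor of at least four at each step away from the $k$th. So $|\Psi(z)-\tilde a(k)z^k|\le\frac23|\tilde a(k)z^k|$, and $\Psi$ has winding number $k$ on this circle. Hence $\Psi$ has exactly one zero in each annulus $R_{j-1}<|z|<R_j$. That zero is real by conjugation symmetry, and negative because the coefficients are positive. For $j\ge1$ we call it $-1/y_j$, and the bounds on $y_j$ follow.

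Since $\tilde a$ is even and has Gaussian decay, $\Psi$ is an entire function of $z+1/z$ of order zero. Hadamard's theorem gives $\Psi(z)=c_1\prod_j(1+y_jz)(1+y_j/z)$, which is \eqref{e:split}. Removing one unit charge shows that
\[
\PP(\xi_{j,\sigma}=1)\le y_j\,\tilde a(k-\sigma)/\tilde a(k)\le16^{1-j}e^{C(1+|k|)}.
\]
We use this bound for $j>C'(1+|k|)$ with $C'$ large, and the trivial bound for smaller $j$.
\end{proof}

\section{Elementary estimates}

\begin{lemma}\label{l:energy}
Assume \eqref{e:adm}. For all real $\xi$, with $q=q(\xi)$,
\[
\big|\mathcal C(\xi)-\tfrac12\la q,Gq\ra\big|\le C\|\xi\|_*^2 ,
\]
uniformly in $N$, $M$ and $\epsilon$.
\end{lemma}

\begin{proof}
Put $m_x=\sum_{j,\sigma}j|\xi_{x,j,\sigma}|$. Then $|q_x|\le m_x$, and $\sum_xm_x^2\le C\|\xi\|_*^2$ by Cauchy--Schwarz. With $\omega=e^{2\pi\ii/N}$, let $w(0)=\log N$ and $w(x)=-\log|1-\omega^x|$ for $x\ne0$.

We first compare $\mathcal C(\xi)$ with $\sum_{x,x'}w(x-x')q_xq_{x'}$. For distinct sites in the same cell, $-\log|\zeta_s-\zeta_{s'}|=w(0)+O(j_sj_{s'})$. For sites in cells $x\ne x'$,
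\[
-\log|\zeta_s-\zeta_{s'}|=w(x-x')-\frac\pi N\cot\frac{\pi(x-x')}N\,\big[(t_s-x)-(t_{s'}-x')\big]+O\big(\mathrm{dist}(x,x')^{-2}\big).
\]
For $0<k<N$ we have $\sum_{x=1}^{N-1}\cot(\pi x/N)\omega^{kx}=\ii(N-2k)$. So the cotangent kernel has norm at most $\pi$ on $\ell^2(\Z_N)$. All the error terms therefore contribute $O(\sum_xm_x^2)$.

It remains to show that $\hat w=\frac12\hat G+O(1)$. We have $\hat w(0)=0$, because $\prod_{x\ne0}|1-\omega^x|=N$. For $p=2\pi k/N$ with $0<k\le N/2$, it follows that $\hat w(p)=\sum_{x\ne0}(\omega^{kx}-1)w(x)$. Inserting $w(x)=\lim_{t\uparrow1}\sum_{l\ne0}t^{|l|}\omega^{lx}/(2|l|)$ gives
\[
\hat w(p)=\frac N{2k}+\frac N2\sum_{l\ge1}\Big(\frac1{lN+k}+\frac1{lN-k}-\frac2{lN}\Big)=\frac\pi p+O(1).\qedhere
\]
\end{proof}

\end{document}
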